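# Rangesum Histograms Without Extra Buckets: Dynamic Maintenance and Decaying Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *rangesum histogram* replaces an array $\mathbf A$ of length $N$ by an array that is constant on each of $B$ buckets, so as to minimize the expected square error of sums over ranges. An $(\alpha,\beta)$-approximation may use $\alpha B$ buckets and incur $\beta$ times the least error attainable with $B$. For equally likely ranges, Muthukrishnan and Strauss gave an offline $(1,1+\epsilon)$-approximation with runtime $O(B^3N^4/\epsilon^2)$, and a $(2,1+\epsilon)$-approximation that can be maintained in small space under additive updates.

We remove the factor 2 from the dynamic result. For equally likely ranges and polynomially bounded integer data under non-adaptive updates, we maintain a $(1,1+\epsilon)$-approximation, correct with high probability. Our structure stores $O(B\log^2(N)/\epsilon^2)$ words, and takes time $O(\log^2N)$ per update and $B^5\epsilon^{-10}\log^{O(1)}N$ per query. The space is optimal up to logarithmic factors for $B\ge4$, small $\epsilon$, and $N\ge B/\epsilon^3$.

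We also address their question about other distributions on ranges. If the probability of a range is any nonincreasing function of its length, we give an offline $(1,1+\epsilon)$-approximation with runtime $2^{O(\epsilon^{-2}\log(2/\epsilon))}N^{O(1)}$. For arbitrary distributions, assuming the Unique Games Conjecture, $(\alpha,\beta)$-approximation is NP-hard for every constant $\alpha$ and every $\beta$.

## 1 Introduction

A histogram summarizes a signal $\mathbf A[0\cdots N-1]$ by cutting the domain into $B$ intervals, called buckets, and storing one height for each. Usually $B\ll N$. Database systems consult such summaries to estimate the size of a result before computing it, so the right histogram depends on the questions to be asked.

For questions about single entries, the error is a sum of independent contributions from the buckets. Dynamic programming then finds the optimum in time $O(N^2B)$ [10], and near-optimal histograms can be built in linear time [8, 9] or maintained under updates [5]. Nonuniform distributions on entries are treated in [14]. A *rangesum query* asks instead for $\sum_{\ell\le i<r}\mathbf A[i]$. One range may cover many buckets, so their errors interact.

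Early work on rangesums restricted the heights or the ranges [6, 11]. Muthukrishnan and Strauss [13] gave the first general algorithms for equally likely ranges. Call an algorithm an $(\alpha,\beta)$-approximation if it uses at most $\alpha B$ buckets and has at most $\beta$ times the optimal $B$-bucket error. They obtained a $(1,1+\epsilon)$-approximation in time $O(B^3N^4/\epsilon^2)$, but their linear-time and dynamic algorithms double the number of buckets. They noted an extension to product distributions on the endpoints, and left general distributions open.

They also observed that the uniform problem amounts to fitting a *continuous* piecewise-linear function to the prefix sums. For such fitting problems, Aronov et al. [2] gave approximation schemes with runtime polynomial in the number of points. Exact methods either have no known polynomial bound [19] or concern a single breakpoint [15]. The fast algorithms for piecewise polynomials [9] allow discontinuities, and each discontinuity costs an extra bucket. We know of no earlier $(1,1+\epsilon)$-approximation for rangesums whose update and query times are polylogarithmic in $N$.

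As in [13], there are two settings.

- *Offline.* The whole signal is given, and one histogram is required.
- *Dynamic maintenance.* The signal starts at zero and receives updates "add $v$ to $\mathbf A[i]$," with $v$ of either sign. A query asks for a histogram of the current signal.

We prove the following.

1. *For equally likely ranges and polynomially bounded integer data under non-adaptive updates, a $(1,1+\epsilon)$-approximation can be maintained, with high probability, in $O(B\log^2(N)/\epsilon^2)$ words, with update time $O(\log^2N)$ and query time $B^5\epsilon^{-10}\log^{O(1)}N$* (Theorem 4.1).

   Compared with [13], this halves the number of buckets and makes the update time independent of $B$ and $\epsilon$. We show that $\Omega(B/\epsilon^2)$ bits are necessary when $B\ge4$, $\epsilon\le1/540$ and $N\ge B/\epsilon^3$ (Theorem 5.1). Offline, the same method replaces $O(B^3N^4/\epsilon^2)$ by $O(N+B^5\log^7(N)/\epsilon^{10})$.

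2. *If the probability of a range is a nonincreasing function of its length, an offline $(1,1+\epsilon)$-approximation can be found deterministically in time $2^{O(\epsilon^{-2}\log(2/\epsilon))}N^{O(1)}$* (Theorem 3.2).

   Point queries and uniform ranges are the two extremes of this class. Between them lie bounded lengths, power laws and exponential decay.

3. *For arbitrary distributions on ranges, assuming the Unique Games Conjecture, $(\alpha,\beta)$-approximation is NP-hard for every constant $\alpha$ and every $\beta$* (Theorem 5.2).

We now outline the techniques. The dynamic algorithm has the two-stage plan of [5, 8, 13]: recover from a sketch a proxy with somewhat more than $B$ pieces, then optimize against the proxy. Our first stage combines Alpert's multiwavelets [1] with known heavy-hitter sketches [4, 12]. The difficulty is in the second stage, which cannot afford to examine all $N$ positions. In [13], discontinuous pieces are confined to a geometric grid around the proxy's boundaries, and the authors remark that long range dependence seems to prevent this for continuous pieces. We keep the idea of a geometric grid, but use it to list the *lines* that a good solution may follow. Candidate vertices are then placed where two of these lines nearly cross.

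For decaying distributions, we summarize the interaction of two intervals by their means, in the spirit of multipole methods [7]. We then apply the randomly shifted dissection of Arora [3], splitting a range in two when it crosses a boundary of much larger scale. This gives an upper bound on the error that is nearly tight in expectation and can be minimized over a tree.

## 2 Preliminary Definitions

A *signal* $\mathbf A$ is an integer array on $[0,N)$, with $N\ge2$. Its *prefix array* is $S[x]=\sum_{i<x}\mathbf A[i]$, defined on $V=\{0,\dots,N\}$. The *delta* of an array $F$ on $V$ is $(\Delta F)[i]=F[i+1]-F[i]$. A *$B$-bucket histogram* is a real array on $[0,N)$ that is constant on each part of a partition into at most $B$ intervals, where $1\le B\le N$. We write $\|\cdot\|$ for the Euclidean norm.

The *bend* of $F$ at $x$, for $0<x<N$, is $F[x-1]-2F[x]+F[x+1]$. A *knot* is a position with nonzero bend. Let $\mathcal F_B$ be the set of arrays with at most $B-1$ knots. These are the *polylines* of at most $B$ segments with vertices at integer positions. Clearly $F\in\mathcal F_B$ if and only if $\Delta F$ is a $B$-bucket histogram.

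A *workload* gives a weight $w(\ell,r)\ge0$ to each range $0\le\ell<r\le N$. The error of the histogram $\Delta F$ is $Q(S-F)$, where
$$Q(e)=\sum_{\ell<r}w(\ell,r)\,(e[r]-e[\ell])^2 .$$
A workload is *decaying* if $w(\ell,r)=w(r-\ell)$ with $w(1)\ge\dots\ge w(N)$. It is *uniform* if all weights are 1.

For the uniform workload, $Q(e)=(N+1)\min_c\|e-c\|^2$ over constants $c$. Since $\mathcal F_B$ is closed under adding constants, the optimal error is $(N+1)\min_{F\in\mathcal F_B}\|S-F\|^2$, and it suffices to approximate this minimum. This reduction is from [13].

Throughout, $0<\epsilon\le1$. We prove ratios of the form $1+O(\epsilon)$, with absolute constants, and then rescale $\epsilon$. Runtimes count arithmetic operations on rationals, including rounding.

**Lemma 2.1.** *Let $f$ be linear on an integer interval $[u,v]$, with $L=v-u\ge1$ and $\sum_{x=u}^vf(x)^2\le E$. Then $f^2\le4E/L$ on $[u,v]$, and the slope of $f$ is at most $4\sqrt E/L^{3/2}$ in absolute value.*

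**Proof:** Let $\mu$ be the mean of $f$, and let $d=f(v)-f(u)$. The mean of $f^2$ is $\mu^2+d^2(L+2)/(12L)$, so $\mu^2+d^2/12\le E/L$. This bounds the slope $d/L$. By Cauchy–Schwarz, $\max|f|=|\mu|+|d|/2\le2\sqrt{\mu^2+d^2/12}$. ∎

The next lemma lets us guess the optimal error in $O(\log N)$ trials.

**Lemma 2.2.** *Let $\kappa$ be the $B$'th largest absolute bend of an array $G\notin\mathcal F_B$. For every $F\in\mathcal F_B$, some bend of $G-F$ is at least $\kappa$ in absolute value. For some $F\in\mathcal F_B$, $\max|G-F|\le\kappa N^2$.*

**Proof:** One of the $B$ largest bends of $G$ is at a position that is not a knot of $F$. For the second claim, keep the $B-1$ largest bends. Cancel each other bend, at $p$ say, by subtracting a multiple of $\max(x-p,0)$. There are fewer than $N$ such terms, each bounded by $\kappa N$. ∎

## 3 Offline Algorithms

This section gives two $(1,1+\epsilon)$-approximations. The first, for the uniform workload, takes a signal that already has few pieces, and its runtime is polynomial in their number and in $\log N$. It is the core of the dynamic algorithm. The second handles decaying workloads.

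### 3.1 A $(1,1+\epsilon)$-Approximation for Signals with Few Pieces

Let $G$ be a polyline given by its $m$ segments, and let $X$ be the set of its vertex positions, including $0$ and $N$. Put $\delta=\min_{F\in\mathcal F_B}\|G-F\|$. We may assume $G\notin\mathcal F_B$.

A good solution may need a knot at one precise position far from $X$. For example, take $G[x]=\max(|x-N/2|,T)$ and $B=2$, with $N$ even and much larger than $T^3$. The two segments must follow the long arms of $G$, so the knot must be at $N/2$, at distance $T$ from $X$. What we can show is that *short segments* are needed only near $X$.

**Lemma 3.1.** *Let $\eta=\epsilon/64$. There is a polyline $F$ of at most $B$ segments, with $\|G-F\|^2\le(1+\epsilon)\delta^2$, in which every segment of length $\lambda$ has a point within $\lambda/\eta$ of $X$.*

**Proof:** Start with an optimal $F$, and let $[a,b]$ be a segment of $G$. If $F$ has four or more knots in $(a,b)$, overwrite $F$ by $G$ on $(a,b)$. The error does not grow. The knots in $[a,b]$ now lie in $\{a,a+1,b-1,b\}$, and the other knots are unchanged. So we may assume that $F$ is optimal and that each such $(a,b)$ contains $r\le3$ knots $p_1<\dots<p_r$. Take the vertices of $F$ to be its knots together with $0$ and $N$.

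The only segments of $F$ that miss $X$ have the form $[p_1,p_2]$ or $[p_2,p_3]$. So fix $[a,b]$ with $r\ge2$, and put
$$D=F-G,\qquad E=\sum_{x=a}^bD[x]^2,\qquad d=\min(p_2-a,\;b-p_2).$$

We claim that $D[p_2]^2\le8E/d$. If $D$ is linear on a subinterval of $[a,b]$ that contains $p_2$ and has length at least $d/2$, this is Lemma 2.1. That covers $r=2$. Otherwise $r=3$, and both $p_1-a$ and $b-p_3$ are at least $d/2$, so $D[p_1]^2$ and $D[p_3]^2$ are at most $8E/d$.

Let $\phi$ be the hat function that equals 1 at $p_2$ and vanishes outside $(p_1,p_3)$. Adding a multiple of $\phi$ to $F$ creates no new knot, so optimality gives $\langle D,\phi\rangle=0$. On $[p_1,p_2]$ we have $D=D[p_2]\phi+D[p_1](1-\phi)$, and similarly on $[p_2,p_3]$. Hence
$$|D[p_2]|\sum\phi^2\le\max(|D[p_1]|,|D[p_3]|)\sum\phi(1-\phi).$$
In the interior of either side of the hat, $\phi$ and $1-\phi$ take the same values in opposite orders. So $\sum\phi(1-\phi)\le\sum\phi^2$ by Cauchy–Schwarz, and the claim follows.

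Now suppose $p_2-p_1<\eta d$. Then $\eta d>1$, so $\lceil\eta d\rceil\le2\eta d\le d/2$. Slide the vertex at $p_1$ leftward along the preceding segment to $p_1'=p_2-\lceil\eta d\rceil$, and join it to the vertex at $p_2$. Since $p_1'>a$, the preceding segment still contains $a$.

The old $D$ is linear on $[a,p_1]$, which has length at least $d/2$, so $D[p_1']^2\le8E/d$. Thus the new $D^2$ is at most $8E/d$ throughout $[p_1',p_2]$. At most $2\eta d$ entries change, and the error grows by at most $16\eta E$. If $r=3$, treat $[p_2,p_3]$ symmetrically.

Both segments now have length at least $\eta d$, and their endpoint $p_2$ is at distance $d$ from $X$. The values of $E$ over all segments of $G$ sum to at most $2\delta^2$, so the total increase is at most $64\eta\delta^2$. ∎

By Lemma 2.2, $\kappa/\sqrt6\le\delta\le\kappa N^{O(1)}$. We try $O(\log N)$ values $\hat\delta=\kappa2^i$ and keep the best output, so we may assume $2\delta\le\hat\delta\le4\delta$.

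A *dyadic interval* is an interval $I=[i2^j,(i+1)2^j]\subseteq[0,N]$ with integers $i,j\ge0$. Its length is $|I|=2^j$. Call it *anchored* if it is within distance $8|I|/\eta$ of $X$. Let $g_I$ be the least-squares line for $G$ on $I$, and put $\rho_I=\hat\delta/2^{\lfloor j/2\rfloor}$. Then
$$\hat\delta^2\le|I|\rho_I^2\le2\hat\delta^2 .$$
Finally, let $K=\lceil28\sqrt B/\epsilon\rceil$.

**Definition 1.** Consider each pair $(I,J)$ of anchored intervals, possibly equal, with $|I|\le|J|$ and at distance at most $6|J|$. Its *window* is the set of $x\in V$ within $3|I|$ of $I$ such that $|g_I(x)-g_J(x)|\le36\rho_I$. A nonempty window is an integer interval $[x_0,x_1]$. *Mark* its points from $x_0$ onward at spacing $\max(1,\lfloor(x_1-x_0)/K\rfloor)$. The *candidates* of the pair are the points
$$\big(x,\;g_J(x)+i\rho_J/K\big),$$
where $x$ is marked or $x\in\{0,N\}$, and $i$ is an integer with $|i|\le18K$. ∎

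There are $O(m\log(N)/\epsilon)$ anchored intervals. Each $I$ has $O(1)$ partners $J$ of each length, and each pair has $O(K^2)$ candidates. The set $P$ of all candidates therefore has size $O(mB\log^2(N)/\epsilon^3)$.

**Lemma 3.2.** *Some polyline $F'$ of at most $B$ segments, with all vertices in $P$, has $\|G-F'\|\le(1+O(\epsilon))\delta$.*

**Proof:** Take $F$ from Lemma 3.1, so that $\|G-F\|\le\hat\delta$. In each segment, of length $\lambda$ say, choose a dyadic interval $I$ with $\lambda<4|I|$. Its distance from $X$ is at most $\lambda+\lambda/\eta$, so it is anchored. Let $f_I$ be the line of the segment.

On $I$, the line $g_I$ is the orthogonal projection of $G$ onto the space of lines, so $\sum_{x\in I}(f_I-g_I)(x)^2\le\hat\delta^2$. By Lemma 2.1, $|f_I-g_I|\le2\rho_I$ on $I$, and
$$|\mathrm{slope}(f_I-g_I)|\le\frac{4\rho_I}{|I|},\qquad|f_I-g_I|\le18\rho_I\ \text{ within distance }4|I|\text{ of }I.\tag{1}$$

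Consider an inner vertex at position $p$. Let $I$ and $J$ be the intervals of its two segments, named so that $|I|\le|J|$, and hence $\rho_J\le\rho_I$. The point $p$ is within $3|I|$ of $I$ and within $3|J|$ of $J$. Since $f_I(p)=f_J(p)$, (1) shows that $p$ lies in the window of $(I,J)$. The last marked point $p'\le p$ satisfies
$$p-p'\le(x_1-x_0)/K\le7|I|/K\le|I|/4 .$$

The line $g_I-g_J$ varies by at most $72\rho_I$ across the window, so it varies by at most $72\rho_I/K$ on $[p',p]$. By (1), each of $f_I-g_I$ and $f_J-g_J$ varies there by at most $28\rho_I/K$. Therefore
$$|f_I-f_J|\le128\rho_I/K\quad\text{on }[p',p].\tag{2}$$

By (1), some candidate $(p',y)$ has $|y-f_J(p')|\le\rho_J/K$. By (2), it also has $|y-f_I(p')|\le129\rho_I/K$. Thus one candidate is close to both lines, each at its own scale. Move the vertex to it. At positions $0$ and $N$, keep the position and round the height using the pair $(J,J)$, where $J$ belongs to the end segment.

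Do this for all vertices at once. Each moves by at most a quarter of the length of either adjacent segment, so the order is preserved and we obtain a polyline $F'$. Let $\tilde F$ be the array that uses the old lines on the new segments, with each inner vertex position assigned to the segment on its left.

A new segment has $O(|I|)$ points. On it $|F'-\tilde F|\le129\rho_I/K$, since $F'$ is that close to $f_I$ at both ends. Also, $\tilde F$ differs from $F$ only on the intervals $(p',p]$, which have at most $|I|$ points each and on which (2) applies. Since $|I|\rho_I^2\le2\hat\delta^2$, both $\|F'-\tilde F\|^2$ and $\|\tilde F-F\|^2$ are $O(B\hat\delta^2/K^2)=O(\epsilon^2\delta^2)$. The triangle inequality finishes the proof. ∎

It remains to search $P$. Join candidates at positions $x<x'$ by an edge whose cost is the square error on $(x,x']$ of the segment between them. Charge the error at position $0$ to the starting vertex. The prefix sums of $G[x]$, $xG[x]$ and $G[x]^2$ at any position can be found in time $O(m)$, and they give each line $g_I$ and each edge cost in constant time. A cheapest path of at most $B$ edges from position $0$ to position $N$ is found in time $O(B|P|^2)$, which dominates the other costs. Counting the guesses for $\hat\delta$, we have:

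**Theorem 3.1.** *Given a polyline $G$ of $m$ segments, one can deterministically find $F\in\mathcal F_B$ with $\|G-F\|^2\le(1+\epsilon)\min_{F^*\in\mathcal F_B}\|G-F^*\|^2$ in time $O(m^2B^3\log^5(N)/\epsilon^6)$.*

### 3.2 A $(1,1+\epsilon)$-Approximation for Decaying Workloads

Scale a nonzero decaying workload so that $w(1)=1$, and put $w(N+1)=0$. In this section we write $e_u$ for $e[u]$. Let
$$Q_L(e)=\sum_{u,v\in V,\ 0<v-u\le L}(e_v-e_u)^2,\qquad T_x(L)=\sum_{u\in V,\ |u-x|\le L}(e_u-e_x)^2 .$$
Then $\sum_{x\in V}T_x(L)=2Q_L$. Also $Q=\sum_{L=1}^N(w(L)-w(L+1))Q_L$, with nonnegative coefficients, so we can treat each $Q_L$ separately. We first show that the cutoff $L$ may be blurred.

**Lemma 3.3.** *For integers $L\le L'\le3L/2$, we have $Q_{L'}\le(1+8(L'-L)/L)\,Q_L$.*

**Proof:** Suppose $L<v-u\le L'$. There are at least $L/2$ integers $y\in[v-L,u+L]$, all strictly between $u$ and $v$. Averaging over them gives
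$$(e_v-e_u)^2\le\frac4L\sum_y\big[(e_y-e_u)^2+(e_v-e_y)^2\big].$$
Sum over all such $(u,v)$. Each term of $Q_L$ appears on the right at most $2(L'-L)$ times. ∎

Let $k\ge4$ be a power of two with $k=\Theta(1/\epsilon)$, and let $2^h$ be the least power of two that is at least $k^2(N+1)$. Fix an integer *shift* $s\in[0,2^h)$. For $0\le j\le h+1$, the *nodes* of level $j$ are the nonempty sets $V\cap[i2^j-s,(i+1)2^j-s)$. They form a tree with root $V$. The points $i2^j-s$ that lie in $V$ are the *grid points* of level $j$. For uniformly random $s$ and $j\le h$, a given point of $V$ is one with probability $2^{-j}$.

For a node $J$, let $|J|$ now denote its number of points. Let $\mu_J$ be the mean of $e$ on $J$, and put $\mathrm{Var}_J=\sum_{u\in J}(e_u-\mu_J)^2$. Let $a_J$ be the first point of $J$ and $b_J$ the point after its last, with $b_J=N$ if $N\in J$. The two *offsets* of $J$ are $\mu_J-e_{a_J}$ and $e_{b_J}-\mu_J$.

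Fix $L$, and let $c$ be the largest power of two that is at most $\max(1,L/k)$. Thus $L/(2k)<c\le L$. Call the nodes of level $\log_2c$ *cells*, and those of level $\log_2(k^2c)$ *blocks*. Two distinct cells are *near* if they contain points at distance at most $L$. All distances between near cells are at most
$$L'=L+2(c-1)\le(1+2/k)L<k^2c,$$
so near cells lie in the same block or in adjacent blocks.

Define $R_L(e)$ to be the sum of $(e_v-e_u)^2$ over all $u<v$ lying in one cell or in near cells, with one modification. If $u$ and $v$ are in different blocks, and $x$ is the first point of $v$'s block, use the upper bound $2(e_x-e_u)^2+2(e_v-e_x)^2$ instead.

Expand $R_L$ about the cell means. This gives a nonnegative combination of the cell variances, with coefficients independent of $e$, plus the following *links*. Near cells $J<J'$ in one block contribute the link
$$|J||J'|(\mu_{J'}-\mu_J)^2,$$
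and near cells in different blocks contribute the two links
$$2|J||J'|(e_x-\mu_J)^2,\qquad2|J||J'|(\mu_{J'}-e_x)^2 .$$
By telescoping, each link has the form $\omega(\sum\theta)^2$. Here $\omega$ is the displayed coefficient, and $\theta$ runs over at most $2k^2$ offsets of cells that lie in *one* block, between $J$ and $J'$ inclusive.

Let $\hat\theta$ be $\theta$ rounded away from zero to a signed integer power of $1+k^{-3}$, with $\hat0=0$. In each link, replace $|\sum\theta|$ by
$$U=\Big|\sum\hat\theta\Big|+k^{-3}\sum|\hat\theta| .$$
Call the result $\hat R_L$, and define $\Psi_s=\sum_L(w(L)-w(L+1))\hat R_L$.

**Lemma 3.4.** *For every $e$, we have $Q(e)\le\Psi_s(e)$ for all $s$, and $E_s[\Psi_s(e)]\le(1+O(\epsilon))Q(e)$.*

**Proof:** It suffices to compare $\hat R_L$ with $Q_L$. A point has at most $L'$ partners across a given block boundary, so
$$Q_L\le R_L\le Q_{L'}+2L'\sum_xT_x(L'),$$
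where $x$ runs over the grid points of the block level. Taking expectations and using Lemma 3.3,
$$E_s[R_L]\le\Big(1+\frac{4L'}{k^2c}\Big)Q_{L'}\le\Big(1+\frac{12}k\Big)\Big(1+\frac{16}k\Big)Q_L .$$

Next consider the rounding. Since $|\hat\theta-\theta|\le k^{-3}|\theta|\le k^{-3}|\hat\theta|$,
$$\Big|\sum\theta\Big|\le U\le\Big|\sum\theta\Big|+3k^{-3}\sum|\theta| .$$
In particular, $\hat R_L\ge R_L$. The inequality $(y+z)^2\le(1+1/k)y^2+(1+k)z^2$ and Cauchy–Schwarz give
$$U^2\le(1+1/k)\Big(\sum\theta\Big)^2+O(k^{-3})\sum\theta^2 .$$

Suppose an offset $\theta$ of a cell $C$ occurs in a link of $J$ and $J'$. Then $\theta=\pm(e_x-\mu_C)$, where $x$ is the first point of the later of two consecutive cells, one of which is $C$. So $x$ is a grid point of the cell level. Also $\omega\le2c|C|$, because $C$ is $J$, or $J'$, or a cell strictly between them, which has $c$ points. Hence
$$\omega\theta^2\le2c\sum_{u\in C}(e_u-e_x)^2\le2c\,T_x(c).$$

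Each offset occurs in $O(k^2)$ links, since $J$ and $J'$ lie within $L'=O(kc)$ of $C$. Each $x$ belongs to at most two offsets. Therefore
$$\hat R_L\le(1+1/k)R_L+O(1/k)\,c\sum_xT_x(c),$$
where $x$ now runs over the grid points of the cell level. The expectation of $c\sum_xT_x(c)$ is $2Q_c\le2Q_L$. ∎

The function $\Psi_s$ is a sum of local costs on the tree. Charge each link to the block whose offsets it uses. Write each $\mathrm{Var}_J$ as the sum of $\frac{|C_1||C_2|}{|C|}(\mu_{C_1}-\mu_{C_2})^2$ over the nodes $C$ in the subtree of $J$ that have two children $C_1,C_2$, and charge each summand to $C$. The total charge to a node, over all $L$, then depends on $e$ only through

- the sums of $e$ over its children, and
- the rounded offsets of its descendants $2\log_2k$ levels below.

We next make the set of solutions finite. Let $\delta^2=\min_{F\in\mathcal F_B}Q(S-F)$, and assume $S\notin\mathcal F_B$. We have
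$$Q_1(e)\le Q(e)\le(N+1)^2\max|e|^2 .\tag{3}$$
So Lemma 2.2 gives $\kappa/\sqrt2\le\delta\le\kappa N^{O(1)}$, and among $O(\log N)$ guesses is one with $\delta\le\hat\delta\le2\delta$. Put $\rho=\epsilon\hat\delta/(N+1)$ and $Z=\lceil(N+1)^2/\epsilon\rceil$.

Call a polyline $F$ of at most $B$ segments *admissible* if $(S-F)/\rho$ is an integer at every vertex and lies in $[-Z,Z]$ everywhere. Let $e^F$ be $(S-F)/\rho$ with each entry rounded to the nearest integer.

**Lemma 3.5.** *For some shift $s$, every admissible $F$ that minimizes $\Psi_s(e^F)$ has $Q(S-F)\le(1+O(\epsilon))\delta^2$.*

**Proof:** The function $\sqrt Q$ is a seminorm. By (3), changing every entry of its argument by at most $\rho/2$ changes it by at most $\epsilon\delta$.

Take an optimal $F^*$ with $F^*[0]=0$. By Cauchy–Schwarz and (3), $\max|S-F^*|\le\sqrt N\delta$. Moving each vertex height by at most $\rho/2$ therefore gives an admissible $F^\circ$, and $\rho\sqrt{Q(e^{F^\circ})}\le(1+2\epsilon)\delta$.

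By Lemma 3.4, some $s$ has $\Psi_s(e^{F^\circ})\le(1+O(\epsilon))Q(e^{F^\circ})$. For a minimizer $F$ we have $Q(e^F)\le\Psi_s(e^F)\le\Psi_s(e^{F^\circ})$. Finally, $\sqrt{Q(S-F)}\le\rho\sqrt{Q(e^F)}+\epsilon\delta$. ∎

We minimize $\Psi_s(e^F)$ exactly by dynamic programming. Admissible polylines draw on $O(N^2Z^2)$ possible segments, each specified by its two vertices. Describe $F$ by assigning to each $x<N$ the segment $\sigma(x)$ that covers $[x,x+1]$, with $\sigma(N)=\sigma(N-1)$. The segment $\sigma(x)$ determines $e^F_x$. An assignment describes a polyline precisely when each $\sigma(x+1)$ either equals $\sigma(x)$ or begins at the vertex where $\sigma(x)$ ends.

The *state* of a node $J$ consists of

- the segments $\sigma(a_J)$ and $\sigma(b_J)$;
- the number of $x\in J$, $x<N$, with $\sigma(x)\ne\sigma(x+1)$;
- the sum of $e^F$ over $J$;
- the rounded offsets of $J$ and of its descendants at most $2\log_2k$ levels below.

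For each state, store the least total charge in the subtree of $J$ over all valid assignments on $[a_J,b_J]$ with that state. At a leaf, enumerate the assignments. Assignments for two children can be joined exactly when they agree on the segment at their common point. The states of the children, or of the only child, determine both the state and the charge of the parent. So the tables can be filled from the bottom up, in time polynomial in $N$ and the number of states. At the root, take the best state with at most $B-1$ changes of segment.

The first three items of a state take $(N/\epsilon)^{O(1)}$ values. A nonzero offset of $e^F$ has magnitude between $1/(N+1)$ and $2Z$, so a rounded offset takes $O(k^3\log(N/\epsilon))$ values. A state holds $O(k^2)$ offsets. Since $(\ln N)^t\le t!\,N$ for every integer $t\ge0$, the number of states is
$$(N/\epsilon)^{O(1)}(k\log N)^{O(k^2)}\le2^{O(k^2\log k)}N^{O(1)} .$$
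Try all shifts and all guesses, and return the solution of least true error. In summary:

**Theorem 3.2.** *For every decaying workload, a $(1,1+\epsilon)$-approximation can be found deterministically in time $2^{O(\epsilon^{-2}\log(2/\epsilon))}N^{O(1)}$. The exponent of $N$ is an absolute constant.*

## 4 Dynamic Maintenance

We return to the uniform workload. As in [13], the entries of $\mathbf A$ are integers bounded by $N^{O(1)}$, and a word has $O(\log N)$ bits. The updates are *non-adaptive*, meaning that they do not depend on the algorithm's random choices. Let $F^*\in\mathcal F_B$ minimize $\|S-F^*\|$, and call the minimum $\delta$.

We use the following published result. Here $z_{-t}$ is the vector $z$ with its $t$ entries of largest magnitude set to zero.

**Fact 4.1** ([4, 12]). *An integer vector $z$ of length $n$, with entries bounded by $n^{O(1)}$, can be maintained under additive updates in $O(t\log n)$ words and time $O(\log n)$ per update. In time $t\log^{O(1)}n$ one can produce a vector $\hat z$ with $O(t)$ nonzero entries such that, with probability $1-1/\mathrm{poly}(n)$, $\max|z-\hat z|\le\|z_{-t}\|/\sqrt t$.*

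Specifically, ExpanderSketch [12] lists $O(t)$ coordinates that include all those exceeding this threshold, and CountSketch [4] estimates the listed ones. If $t\ge n$, we simply store $z$.

We apply this in a discrete multiwavelet basis [1]. Halve $V$ recursively, as evenly as possible, down to single points. For a node $I$ of this tree, let $\mathcal L(I)$ be the space of arrays that are linear on $I$ and zero elsewhere. If $I$ has children $I_1$ and $I_2$, let $\mathcal W(I)$ be the orthogonal complement of $\mathcal L(I)$ in $\mathcal L(I_1)\oplus\mathcal L(I_2)$. Then $\mathbb R^V$ is the orthogonal sum of $\mathcal L(V)$ and the spaces $\mathcal W(I)$, each of dimension at most 2.

Gram–Schmidt on at most four vectors gives each of these spaces an orthogonal basis of integer vectors with entries $N^{O(1)}$. Multiply them by powers of two so that every basis vector $\psi$ has $M\le\|\psi\|\le2M$, for a common $M=N^{O(1)}$. Each $\psi$ has at most six knots.

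An array that is linear on $I$ is orthogonal to $\mathcal W(I)$. This has two consequences.

- A knot is interior to at most one node per level. So every $F\in\mathcal F_B$ has at most $q=2+2B\lceil\log_2(N+1)\rceil$ nonzero coordinates.
- An update to $\mathbf A[i]$ adds a step function to $S$. The step is constant on every node that does not contain both $i$ and $i+1$. So it changes $O(\log N)$ coordinates, by amounts that have closed forms.

We maintain $z_\psi=\langle S,\psi\rangle$ using Fact 4.1, with $t=\lceil q/\epsilon^2\rceil$. At a query we form the proxy $G=\sum_\psi\hat z_\psi\psi/\|\psi\|^2$, which is a polyline of $O(t)$ segments.

**Lemma 4.1.** *Suppose the guarantee of Fact 4.1 holds. If $F\in\mathcal F_B$ satisfies $\|G-F\|^2\le(1+\epsilon)\|G-F^*\|^2$, then $\|S-F\|^2\le(1+O(\epsilon))\delta^2$.*

**Proof:** Use the orthonormal basis $\psi/\|\psi\|$. The coordinates of $S$ outside the support of $F^*$ have norm at most $\delta$. Since $t\ge q$, it follows that $\|z_{-t}\|\le2M\delta$. So every coordinate of $S-G$ is at most $\tau=2\delta/\sqrt t$ in magnitude.

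Separating the $O(t)$ coordinates in the supports of $G$ and $F^*$ from the rest, we get $\|S-G\|^2\le O(t)\tau^2+\delta^2=O(\delta^2)$. Hence $\|G-F^*\|$, $\|G-F\|$ and $\|F^*-F\|$ are all $O(\delta)$. The array $F^*-F$ has at most $2q$ nonzero coordinates, so
$$\begin{aligned}\|S-F\|^2-\delta^2&=\|G-F\|^2-\|G-F^*\|^2+2\langle S-G,F^*-F\rangle\\&\le O(\epsilon\delta^2)+2\tau\sqrt{2q}\,\|F^*-F\|\\&=O(\epsilon\delta^2).\end{aligned}$$
∎

**Theorem 4.1.** *Consider the uniform workload and an integer signal with entries bounded by $N^{O(1)}$, under non-adaptive additive updates. There is a data structure that stores $O(B\log^2(N)/\epsilon^2)$ words and processes an update in time $O(\log^2N)$. At a query it returns, in time $B^5\epsilon^{-10}\log^{O(1)}N$, a histogram of at most $B$ buckets. With probability $1-1/\mathrm{poly}(N)$, its error is at most $1+\epsilon$ times the optimal $B$-bucket error.*

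**Proof:** The space is $O(t\log N)$, with $t=O(B\log(N)/\epsilon^2)$. An update to $\mathbf A$ causes $O(\log N)$ updates to $z$. At a query, recover $\hat z$ and evaluate $G$ at its $O(t)$ possible vertices, in time $O(t^2)+t\log^{O(1)}N$. Apply Theorem 3.1 with $m=O(t)$, which takes time $O(B^5\log^7(N)/\epsilon^{10})$, and output $\Delta F$. Lemma 4.1 gives the guarantee. ∎

A query uses temporary space $(B\log(N)/\epsilon)^{O(1)}$ beyond the stored words. The rationals it handles have bit lengths bounded in the same way.

Offline, no sketch is needed. The sums of $S[x]$ and $xS[x]$ over all nodes, and from them all of $z$, can be computed from the bottom up in time $O(N)$. Keeping the $2t$ entries of largest magnitude, by linear-time selection, meets the guarantee of Fact 4.1. This gives:

**Corollary 4.1.** *For the uniform workload, a $(1,1+\epsilon)$-approximation can be found deterministically in time $O(N+B^5\log^7(N)/\epsilon^{10})$.*

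## 5 Lower Bounds

We first show that the space in Theorem 4.1 is nearly optimal. The idea of forcing a choice among almost equal spikes comes from the lower bounds of Price and Woodruff [18] for sparse recovery. Here we must also check that a polyline gains little from a spike unless it spends three knots on it.

**Lemma 5.1.** *Suppose that on $[x-R,x+R]$ the array $S$ is zero except for $S[x]=y$, and that $F$ has at most two knots strictly inside this interval. Then the sum of $(S-F)^2$ over the interval is at least $(1-8/R)y^2$.*

**Proof:** Let $W$ be the sum of $F^2$ over the interval. Let $[p,p']$ be a maximal subinterval containing $x$ on which $F$ is linear. If $p'-p\ge R/2$, Lemma 2.1 gives $F[x]^2\le8W/R$.

Otherwise $p$ and $p'$ are the two knots, and $F$ is linear on $[x-R,p]$ and on $[p',x+R]$. Both have length at least $R/2$. So the same bound holds at $p$ and $p'$, and hence at $x$.

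In either case the sum is $y^2-2yF[x]+W\ge y^2-2|y|\sqrt{8W/R}+W\ge(1-8/R)y^2$. ∎

**Theorem 5.1.** *Let $B\ge4$, $\epsilon\le1/540$ and $N\ge B/\epsilon^3$. Any dynamic $(1,1+\epsilon)$-approximation for the uniform workload that succeeds with probability at least $2/3$ stores $\Omega(B/\epsilon^2)$ bits.*

**Proof:** Put $b=\lfloor(B-1)/3\rfloor$, $T=\lfloor1/(540\epsilon)\rfloor$ and $R=\lceil1/\epsilon\rceil$. Place $b(T^2+1)$ disjoint intervals of $2R+1$ points in $V$. Divide their centers into $b$ groups, each with $T^2$ *data* centers and one *reference* center. Note that two updates to $\mathbf A$ change a single entry of $S$.

Alice sets $S$ to an independent random sign at each data center, and sends the memory contents to Bob. Bob chooses a random data center in each group. He adds $T$ there and at every reference center, and makes a query. Now $\|S\|^2\le6bT^2$.

Let $F$ be the prefix array of the output, shifted by the best constant. Call a center *served* if $F$ has at least three knots strictly inside its interval. At most $b$ centers are served, and Bob can read them off the output. He guesses that a chosen sign is positive exactly when its center is served.

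Suppose $n_+$ of the chosen signs are positive. Fitting those spikes and $b-n_+$ reference spikes, with three knots each, shows that the optimum satisfies
$$\delta^2\le\|S\|^2-bT^2-(2T+1)n_+ .$$
Suppose $s_+$ positive and $s_-$ negative chosen centers are served. The sum of $S^2$ over all served centers is at most $bT^2+(2T+1)s_+-(2T-1)s_-$. Bob makes $g=n_+-s_++s_-$ wrong guesses. Applying Lemma 5.1 at the unserved centers gives
$$\|S-F\|^2\ge\delta^2+Tg-8\epsilon\|S\|^2 .$$

On success, $\|S-F\|^2\le\delta^2+\epsilon\|S\|^2$, so $g\le54\epsilon Tb\le b/10$. Thus Bob predicts the sign at a uniformly random data center with probability at least $\frac23\cdot\frac9{10}=0.6$. The signs are independent, so Fano's inequality shows that the message has at least $(1-H_2(0.6))\,bT^2$ bits, where $H_2$ is binary entropy. ∎

Next we show that some restriction on the workload is needed in Theorem 3.2. We use a theorem of O'Donnell, Wu and Zhou [16] on systems of equations $x_i-x_j=c$ with integer constants, in which equations may be repeated. Assuming the Unique Games Conjecture, for every fixed $0<\gamma<1/2$ it is NP-hard to distinguish the following cases:

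- some integer assignment violates at most a fraction $\gamma$ of the equations;
- every real assignment violates at least half of them.

A proof of the conjecture has recently been announced [17]; we keep it as a hypothesis.

**Theorem 5.2.** *Assume the Unique Games Conjecture. For every constant $\alpha\ge1$ and every finite $\beta\ge1$, which may depend on $N$, $(\alpha,\beta)$-approximation for arbitrary workloads is NP-hard. This holds even if all weights are 0 or 1.*

**Proof:** Take $\gamma=1/(8\alpha)$ and a system of $m>2\alpha$ equations, viewed as a multigraph on the variables. Join its components by a tree of new equations $x_i-x_j=0$. Each component can be translated freely, so the least number of violated equations is unchanged.

Take a closed walk that traverses each edge once in each direction, and insert a pause after every step. Let $v_0,\dots,v_N$ be the variables visited, so that $v_{p+1}=v_p$ at a pause. At a step, let $\mathbf A[p]$ be the value that its equation prescribes for $x_{v_{p+1}}-x_{v_p}$. At a pause, let $\mathbf A[p]=0$. Give weight 1 to the ranges $(\ell,r)$ with $v_\ell=v_r$, and weight 0 to the others.

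A histogram $\mathbf H$ has error zero exactly when the prefix sum of $\mathbf A-\mathbf H$ at $p$ depends only on $v_p$. Equivalently, for some real assignment $x$,
$$\mathbf H[p]=\mathbf A[p]-(x_{v_{p+1}}-x_{v_p})\quad\text{for all }p .$$
Such an $\mathbf H$ vanishes at the pauses, and is nonzero exactly at the two steps of each violated equation. With $g$ violated equations, the number of buckets it needs is therefore between $2g$ and $4g+1$.

Put $B=\lfloor4\gamma m\rfloor+1$, so that $\alpha B\le m/2+\alpha<m$. In the first case the optimal $B$-bucket error is zero, so the algorithm returns a histogram with error zero and fewer than $m$ buckets. In the second case no such histogram exists. ∎

## 6 Conclusions

For equally likely ranges, near-optimal rangesum histograms can be maintained with no extra buckets, in nearly optimal space, and with update and query times polylogarithmic in $N$. The step that makes this possible is to discretize the lines of a solution first and derive its vertices from them. Offline, the $(1,1+\epsilon)$ guarantee extends to all decaying workloads. Under the Unique Games Conjecture, extending it to arbitrary workloads is NP-hard, even with a constant factor more buckets.

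Several questions remain. We have not tried to minimize the exponents in the query time. For general decaying workloads, we do not know whether the dependence on $1/\epsilon$ can be made polynomial, or whether dynamic maintenance with polylogarithmic query time is possible.
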